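\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,esint}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nA}[1]{\lVert#1\rVert_{\mathcal A_h}}
\newcommand{\A}{\mathcal A_h}
\newcommand{\Rh}{\mathcal R_h}
\newcommand{\G}{\mathcal G_h}
\newcommand{\Ph}{\mathcal P_h}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Vc}{\widetilde V_h}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf The limit of repeated smoothing in a two-level algorithm for weak Galerkin methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
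We study the two-level algorithm of Li and Xie for weak Galerkin (WG) methods of Raviart--Thomas and Brezzi--Douglas--Marini type. We use a pointwise smoother, an exact coarse solver, and quasi-uniform meshes of a Lipschitz polyhedron in two or three dimensions. The symmetric diffusion tensor is only measurable, with eigenvalues in $[\alpha,\beta]$. As the number of smoothing steps grows, the mesh-uniform contraction number decreases to a limit. We prove that, for every polynomial degree, the supremum of this limit over all classes of quasi-uniform meshes is exactly $1-1/K$, where $K$ is an explicit ratio of arithmetic to harmonic means of the tensor. The limit never exceeds $(\beta-\alpha)^2/(\beta+\alpha)^2$. For the lowest-order method, a fixed two-valued coefficient attains this value on the uniform triangulations of a square.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron. Our model problem is
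\begin{equation}\label{model}
-\dv(\bm a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $f\in L^2(\Omega)$ and $\bm a$ is a measurable symmetric matrix field with
\begin{equation}\label{ell}
\alpha I\le\bm a\le\beta I,\qquad 0<\alpha\le\beta.
\end{equation}
We write $\kappa:=(\beta-\alpha)/(\beta+\alpha)$.

The weak Galerkin (WG) method of Wang and Ye \cite{WY} discretizes \eqref{model} with independent unknowns on elements and faces. The gradient is reconstructed in a local Raviart--Thomas (RT) or Brezzi--Douglas--Marini (BDM) space. Li and Xie \cite{LX} solved the resulting system by combining a smoother with a correction in the conforming linear space on the same mesh. They proved, without elliptic regularity, that the contraction number is bounded away from one. Chen, Wang, Wang and Ye \cite{CWWY} analyzed a closely related preconditioner, and \cite{LX2,LXZ} contain extensions to other discretizations.

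In the experiments of \cite{LX}, where $\bm a=I$, the iteration count on the finest mesh falls from $31$ to $7$ as the number $m$ of smoothing steps rises from $1$ to $10$. The regularity-free theory does not say how far this improvement can go. In multigrid analysis, contraction numbers tending to zero with $m$ are obtained from $H^2$ regularity \cite{BH}, or from $H^{1+\theta}$ regularity as in Brenner's work \cite{Br99,Br02}. Estimates without regularity, such as \cite{BPWX}, give no such decay. For oscillating coefficients it is known that standard coarse operators can miss the effective behavior of the medium, and this has led to solvers based on homogenization \cite{EL,NJW,AHKM}. Lottes \cite{Lo} observed numerically that stronger smoothing may help very little when the coefficient has jumps.

This paper asks what the contraction number of the algorithm of \cite{LX} tends to as $m\to\infty$, under \eqref{ell} alone. We use a pointwise smoother and an exact coarse solver. Let $\rho_\gamma$ be the limit, as $m\to\infty$, of the supremum of the contraction numbers over all meshes with quasi-uniformity constant $\gamma$. Our main result, Theorem \ref{main}, is the identity
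\begin{equation}\label{intro}
\sup_\gamma\rho_\gamma=1-\frac1K,
\end{equation}
where $K$, defined in \eqref{defK}, compares local arithmetic and harmonic means of $\bm a$. The number $K$ does not involve the type of the method, its degree or the smoother. We also prove the following.
\begin{itemize}
\item The contraction number is at most $(\kappa+Cm^{-\theta/2})^2$ for every $\theta<1/2$, with $C$ depending on $\bm a$ only through $\alpha$ and $\beta$.
\item The identity \eqref{intro} holds for families of coefficients. For the media $\bm b(x/\eps)$, $\eps>0$, with $\bm b$ periodic and piecewise continuous with Lipschitz interfaces, $K$ is the largest eigenvalue of the product of the means of $\bm b$ and $\bm b^{-1}$. The homogenized tensor does not appear.
\item On the uniform triangulations of a square, one fixed two-valued coefficient gives a limit of at least $1-\sqrt{1-\kappa^2}$ for every degree, and exactly $\kappa^2$ for the lowest degree.
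\end{itemize}
The supremum in \eqref{intro} is approached by meshes with increasingly thin elements. For a prescribed $\gamma$ and a general coefficient we obtain only the upper bound.

The lower bound uses meshes on which discrete gradients and discrete divergence-free fields lock at the same time. In the plane these are the meshes of Babu\v ska and Aziz \cite{BA}, studied by Oswald \cite{Os1,Os2} for conforming and nonconforming linear elements. We prove a locking estimate for every degree in two and three dimensions. We also use the classical Voigt--Reuss variational bounds \cite{JKO}, and limits of rescaled Fourier densities in the manner of semiclassical measures \cite{Ge}.

Section \ref{secWG} recalls the WG methods, and Section \ref{secK} introduces $K$. Section \ref{secAlg} defines and analyzes the algorithm. Section \ref{secEx} treats examples. Two lemmas on meshes are proved in the appendices.

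\section{Weak Galerkin finite element method}\label{secWG}
\subsection{Preliminaries and notations}
We fix a nonempty set $\mathscr C$ of coefficients satisfying \eqref{ell}. It may consist of a single coefficient. Coefficients are extended outside $\Omega$ by $\alpha I$, and other functions by zero. We write $(\cdot,\cdot)$ and $\norm\cdot$ for the inner product and norm of $L^2(\mathbb R^d)$, and add a subscript for a subset. The unitary Fourier transform of $f$ is $\hat f$.

For a conforming simplicial triangulation $\Th$ of $\Omega$, let $h_T$ be the diameter of $T\in\Th$ and let $h:=\max h_T$. The class $\mathfrak T_\gamma$ consists of the triangulations in which every element contains a ball of diameter $h/\gamma$. We consider only those $\gamma$ for which it is nonempty.

Two kinds of constants are needed. Those hidden in $\lesssim$ and $\sim$ may depend on $\Omega,\alpha,\beta,\gamma$, the polynomial degree and the constants of Assumption \ref{ass} below. Those hidden in $O(\cdot)$ depend only on $d,\alpha,\beta$.

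For $s\in2^{\mathbb Z}$, let $E_s$ be the operator that averages over the open dyadic cubes of side $s$. Fix a smooth radial probability density $\phi$ supported in the unit ball, and let $S_t$ be convolution with $t^{-d}\phi(\cdot/t)$. Its Fourier multiplier is $\chi(t\xi)$, where $\chi$ is continuous, vanishes at infinity, and satisfies $|\chi|\le\chi(0)=1$. We use the elementary estimates
\begin{gather}
\norm{f-E_sf}=O(s)\norm{\nabla f},\quad
\norm{f-S_tf}=O(t)\norm{\nabla f},\quad
\norm{\nabla S_tf}=O(t^{-1})\norm f,\label{av1}\\
\norm{(I-S_t)E_s}=\norm{E_s(I-S_t)}=O\big(\sqrt{t/s}\big),\qquad
\norm{S_t(I-E_s)}=O(s/t).\label{av2}
\end{gather}
If $f$ is a piecewise polynomial of bounded degree on $\Th\in\mathfrak T_\gamma$, inverse estimates give $\norm{f(\cdot+y)-f}^2\lesssim|y|h^{-1}\norm f^2$. Consequently
\begin{equation}\label{av3}
\norm{f-E_rf}+\norm{f-S_rf}\lesssim\sqrt{r/h}\,\norm f.
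\end{equation}

\subsection{Weak Galerkin formulations}
As in \cite{WY,LX}, the local spaces on an element $T$ and a face $F$ are of one of two types:
\begin{description}
\item[Type 1.] $V(T)=P_k(T)$, $M(F)=P_k(F)$, $\bm W(T)=[P_k(T)]^d+P_k(T)\bm x$, with $k\ge0$.
\item[Type 2.] $V(T)=P_{k-1}(T)$, $M(F)=P_k(F)$, $\bm W(T)=[P_k(T)]^d$, with $k\ge1$.
\end{description}
Let $U_h$ be the space of pairs $u=(v,\lambda)$ with $v|_T\in V(T)$, $\lambda|_F\in M(F)$ and $\lambda|_{\partial\Omega}=0$. It carries the inner product $(\cdot,\cdot)_h$ with norm
\[
\norm u_h^2:=\norm v^2+\sum_{T\in\Th}h_T\norm\lambda_{\partial T}^2.
\]
Let $\bm W_h:=\prod_T\bm W(T)$, with $L^2$ projection $\Pi_h$. The weak gradient $\nabla_wu\in\bm W_h$ is given by
\[
(\nabla_wu,\bm q)_T=-(v,\dv\bm q)_T+\langle\lambda,\bm q\cdot\bm n\rangle_{\partial T}
\qquad\forall\bm q\in\bm W(T).
\]
The WG system has the form $\A u=b_h$, where
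\[
(\A u,w)_h:=a_h(u,w):=(\bm a\nabla_wu,\nabla_ww),\qquad\nA u^2:=a_h(u,u).
\]

Let $Q_h:H_0^1(\Omega)\to U_h$ consist of the $L^2$ projections on elements and faces. Integration by parts and the trace inequality give
\begin{equation}\label{comm}
\nabla_wQ_hz=\Pi_h\nabla z,\qquad\norm{Q_hz}_h\lesssim\norm z+h\norm{\nabla z}.
\end{equation}
In particular, $\nabla_wQ_hz=\nabla z$ on the space $\Vc\subset H_0^1(\Omega)$ of continuous piecewise linear functions.

The next lemma is taken from \cite[Theorem 3.1, Lemmas 4.2 and 4.3]{LX}; see also \cite[Section 2 and Lemma 3.6]{CWWY}.

\begin{lem}\label{known}
Every $u\in U_h$ satisfies $\norm u_h\lesssim\nA u\lesssim h^{-1}\norm u_h$. Moreover, there is $z\in\Vc$ with
\[
\norm{\nabla z}+h^{-1}\norm{u-Q_hz}_h\lesssim\nA u.
\]
\end{lem}

\begin{lem}\label{basic}
The orthogonal complement of $\nabla_wU_h$ in $\bm W_h$ is
\[
\bm Z_h:=\{\bm q\in\bm W_h\cap H(\dv,\Omega):\dv\bm q=0\text{ in }\Omega\}.
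\]
Furthermore, with a constant depending only on $d,k,\gamma$,
\begin{equation}\label{weak}
|(\nabla_wu,\bm q)|\lesssim\norm u_h\norm{\nabla\bm q}_\Omega
\qquad\forall u\in U_h,\ \bm q\in[H^1(\Omega)]^d.
\end{equation}
\end{lem}
\begin{proof}
A field $\bm q\in\bm W_h$ has its elementwise divergence in $V(T)$ and its normal jumps in $M(F)$. It is therefore orthogonal to $\nabla_wU_h$ exactly when its divergence and its interior normal jumps vanish.

For \eqref{weak}, let $u=(v,\lambda)$ and let $\bm q_T$ be the mean of $\bm q$ on $T$. Since $\sum_T\langle\lambda,\bm q\cdot\bm n\rangle_{\partial T}=0$,
\[
(\nabla_wu,\bm q)=\sum_T\Big\{(\nabla_wu,\bm q-\bm q_T)_T-\langle\lambda,(\bm q-\bm q_T)\cdot\bm n\rangle_{\partial T}\Big\}.
\]
The local inverse, trace and Poincar\'e inequalities finish the proof.
\end{proof}

\section{Mean ratio of the coefficients}\label{secK}
For $r\le s$ in $2^{\mathbb Z}$, set
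\[
\bm a_{r,s}:=\big(E_s[(E_r\bm a)^{-1}]\big)^{-1}.
\]
This is the harmonic mean at scale $s$ of the coefficient seen at resolution $r$. It satisfies \eqref{ell}.

\begin{lem}\label{harm}
If $\bm p=E_s\bm p\in[L^2(\mathbb R^d)]^d$ and $\bm g^*:=(E_r\bm a)^{-1}\bm a_{r,s}\bm p$, then
\begin{equation}\label{opt}
E_r\bm g^*=\bm g^*,\qquad E_s\bm g^*=\bm p,\qquad(\bm a\bm g^*,\bm g^*)=(\bm a_{r,s}\bm p,\bm p).
\end{equation}
Every $\bm g\in[L^2(\mathbb R^d)]^d$ satisfies
\begin{equation}\label{reuss}
(\bm a_{r,s}E_s\bm g,E_s\bm g)\le((E_r\bm a)\bm g,\bm g).
\end{equation}
\end{lem}
\begin{proof}
The identities \eqref{opt} follow from the definitions. For \eqref{reuss} take $\bm p=E_s\bm g$. Then $(E_r\bm a)\bm g^*=\bm a_{r,s}\bm p$ is orthogonal to $\bm g-\bm g^*$, and the Pythagorean theorem applies.
\end{proof}

In particular, on a dyadic cube $Q'$ of side $s$ we have, for $\bm p\in\mathbb R^d$,
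\begin{equation}\label{min}
\bm a_{r,s}\bm p\cdot\bm p=\min\Big\{\fint_{Q'}\bm a\bm g\cdot\bm g:\ \bm g=E_r\bm g,\ \fint_{Q'}\bm g=\bm p\Big\}.
\end{equation}
For integers $n,N\ge0$ we define
\begin{equation}\label{defK}
K_{n,N}:=\sup\frac{\int_Q\bm a\bm p\cdot\bm p}{\int_Q\bm a_{2^{-n}s,s}\,\bm p\cdot\bm p},\qquad
K_n:=\lim_{N\to\infty}K_{n,N},\qquad
K:=\lim_{n\to\infty}K_n.
\end{equation}
The supremum runs over $\bm a\in\mathscr C$, unit vectors $\bm p$, scales $s\in2^{\mathbb Z}$, and dyadic cubes $Q\subset\Omega$ of side $2^Ns$. Splitting $Q$ into its $2^d$ children shows that $K_{n,N}$ is nonincreasing in $N$. By \eqref{min} it is nondecreasing in $n$. Hence both limits exist.

Because of the limit in $N$, the number $K$ only detects oscillations that fill regions much larger than their own scale. To make this precise, put
\[
\nu_N:=\sup\fint_Q|E_{s/2}\bm a-E_s\bm a|^2,
\]
with the Frobenius norm and with $\bm a,s,Q$ as above. This sequence is also nonincreasing.

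\begin{thm}\label{thmK}
We have $1\le K\le(1-\kappa^2)^{-1}$. Moreover, $K=1$ if and only if $\nu_N\to0$.
\end{thm}
\begin{proof}
The upper bound is the Kantorovich inequality. Indeed, $\bm b:=E_r\bm a$ satisfies $\bm b+\alpha\beta\bm b^{-1}\le(\alpha+\beta)I$, and averaging gives
\[
E_s\bm a\le(\alpha+\beta)I-\alpha\beta\bm a_{r,s}^{-1}\le\frac{(\alpha+\beta)^2}{4\alpha\beta}\bm a_{r,s}=\frac{\bm a_{r,s}}{1-\kappa^2}.
\]
Next, write $\bm g=\bm p+\bm g'$ in \eqref{min}. Then $(E_s\bm a-\bm a_{r,s})\bm p\cdot\bm p$ is the maximum of
\[
\fint_{Q'}\big(-2(\bm b-E_s\bm a)\bm p\cdot\bm g'-\bm b\bm g'\cdot\bm g'\big)
\]
over all $\bm g'=E_r\bm g'$ of mean zero. Therefore
\begin{equation}\label{var}
\frac1\beta\fint_{Q'}|(E_r\bm a-E_s\bm a)\bm p|^2\le(E_s\bm a-\bm a_{r,s})\bm p\cdot\bm p\le\frac1\alpha\fint_{Q'}|(E_r\bm a-E_s\bm a)\bm p|^2.
\end{equation}
This gives $K_{n,N}\ge1$ and $\nu_N=O(K_{1,N}-1)$. Since the differences of successive dyadic averages are orthogonal, it also gives $K_{n,N}-1=O(n\nu_N)$.
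\end{proof}

\section{Two-level algorithm}\label{secAlg}
\subsection{Algorithm definition}
We impose the usual conditions on a pointwise smoother $\Rh:U_h\to U_h$.

\begin{assumption}\label{ass}
The operator $\Rh$ is symmetric with respect to $(\cdot,\cdot)_h$, and the eigenvalues of $\Rh\A$ lie in $(0,1]$. For each $\gamma$ we have $(\Rh u,u)_h\sim h^2\norm u_h^2$, uniformly in $\bm a\in\mathscr C$ and $\Th\in\mathfrak T_\gamma$.
\end{assumption}

The Richardson and symmetric Gauss--Seidel smoothers satisfy this assumption \cite{LX,CWWY}. It is in force from now on.

\begin{algorithm}\label{alg}
One cycle for $\A u=b_h$ updates an approximation $u$ as follows.
\begin{enumerate}
\item Repeat $m$ times: $u\leftarrow u+\Rh(b_h-\A u)$.
\item Set $u\leftarrow u+Q_hz$, where $z\in\Vc$ solves $(\bm a\nabla z,\nabla y)=(b_h-\A u,Q_hy)_h$ for all $y\in\Vc$.
\item Repeat $m$ times: $u\leftarrow u+\Rh(b_h-\A u)$.
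\end{enumerate}
\end{algorithm}

This is the algorithm of \cite{LX} with an exact coarse solver. Let $\G:=I-\Rh\A$, and let $\Ph$ be the $a_h$-orthogonal projection onto $Q_h\Vc$. The contraction number is
\[
\rho(\bm a,\Th,m):=\nA{\G^m(I-\Ph)\G^m}=\nA{(I-\Ph)\G^m}^2.
\]
It is nonincreasing in $m$, so we may define
\begin{equation}\label{defrho}
\rho_\gamma:=\lim_{m\to\infty}\ \sup_{\bm a\in\mathscr C,\ \Th\in\mathfrak T_\gamma}\rho(\bm a,\Th,m).
\end{equation}

\subsection{Convergence analysis}
The first lemma reduces the problem to functions for which $h\norm{\A u}_h$ is small compared with $\nA u$.

\begin{lem}\label{smooth}
There is $C\lesssim1$ such that, for all $u\in U_h$ and $m\ge1$,
\begin{align}
h\norm{\A\G^mu}_h&\le Cm^{-1/2}\nA u,\label{sm1}\\
\nA{(I-\Ph)u}&\le\rho(\bm a,\Th,m)^{1/2}\nA u+Cm^{1/2}h\norm{\A u}_h.\label{sm2}
\end{align}
\end{lem}
\begin{proof}
The operator $\Rh\A$ is self-adjoint for $a_h$, and $a_h(\Rh\A u,u)\sim h^2\norm{\A u}_h^2$. On $[0,1]$ we have $x(1-x)^{2m}\le1/(2m)$, which proves \eqref{sm1}. We also have $(1-(1-x)^m)^2\le mx$. Hence $\nA{u-\G^mu}\lesssim m^{1/2}h\norm{\A u}_h$, and \eqref{sm2} follows.
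\end{proof}

For the upper bound we compare such a function with a mollified copy of itself. The energy of the copy is governed by the arithmetic mean of $\bm a$, while the harmonic mean bounds the energy of the function from below.

\begin{lem}\label{upper}
For every $\gamma$ we have $\rho_\gamma\le1-1/K$.
\end{lem}
\begin{proof}
By \eqref{defrho} and \eqref{sm1} there is a sequence of triples $(\bm a,\Th,u)$, whose index we suppress, such that $\bm a\in\mathscr C$, $\Th\in\mathfrak T_\gamma$ and
\[
\nA u\le1,\qquad h\norm{\A u}_h\to0,\qquad\nA{(I-\Ph)u}^2\to\rho_\gamma.
\]
Lemma \ref{known} gives $\nA u\lesssim\norm{\A u}_h$. Thus $\rho_\gamma=0$ unless $h\to0$, which we now assume. Let $\bm g:=\nabla_wu$, let $z$ be as in Lemma \ref{known}, and let $\bar h\in2^{\mathbb Z}\cap[h,2h)$. Fix $0<\eps<1/2$. All estimates below hold sufficiently far along the sequence.

\emph{Step 1: a range of scales with little energy.}
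The images of the measures $|\hat{\bm g}|^2d\xi$ under $\xi\mapsto\bar h\xi$ have bounded mass. Along a subsequence they converge weakly-$*$ to a finite measure $\mu$. Then
\[
\norm{(S_{L\bar h}-S_{L'\bar h})\bm g}^2\longrightarrow\int|\chi(L\xi)-\chi(L'\xi)|^2\,d\mu.
\]
As $L\to\infty$, the function $\chi(L\,\cdot)$ tends in $L^2(\mu)$ to the indicator of $\{0\}$. So there is $L_0\ge1$ such that the integral is less than $\eps^2$ whenever $L,L'\ge L_0$.

We choose six lengths in turn, each of the form $2^j\bar h$ with $j$ fixed along the sequence:
\[
r\le\eps^2\bar h,\quad t_0\ge L_0\bar h,\quad s\ge t_0/\eps^2,\quad\ell=2^Ns,\quad t\ge\ell/\eps,\quad t'\ge t/\eps^2.
\]
Here $N$ is chosen so that $K_{n,N}\le K+\eps$, where $2^n=s/r$. The choice of $L_0$ gives the first estimate below. The second follows from \eqref{weak}, applied to $u-Q_hz$, and \eqref{av1}:
\begin{equation}\label{gap}
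\norm{(S_{t_0}-S_t)\bm g}+\norm{(S_t-S_{t'})\bm g}\le2\eps,\qquad
\norm{S_t\bm g-\nabla S_tz}\lesssim h/t\le\eps.
\end{equation}

\emph{Step 2: a conforming comparison function.}
Since $\Omega$ is Lipschitz, there is $C_0>3$ with the following property for small $t$. Every ball of radius $C_0t$ centered on $\partial\Omega$ contains a ball of radius $t$ at distance at least $t$ from $\Omega$. On the smaller ball, $S_tz=0$. Let
\[
\Sigma:=\{x\in\mathbb R^d:\dist(x,\partial\Omega)<C_0t\}.
\]
We apply the Poincar\'e inequality on the larger balls, with centers in a maximal $t$-separated subset of $\partial\Omega$, and obtain
\[
\norm{S_tz}_{\{\dist(\cdot,\partial\Omega)\le2t\}}\lesssim t\norm{\nabla S_tz}_\Sigma.
\]
We have $|\Sigma\cap B(x,t')|\lesssim t(t')^{d-1}$ for all $x$, and $|S_{t'}\bm g|^2\le S_{t'}|\bm g|^2$. Hence $\norm{S_{t'}\bm g}_\Sigma^2\lesssim t/t'\le\eps^2$. By \eqref{gap}, $\norm{\nabla S_tz}_\Sigma\lesssim\eps$.

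Let $\zeta\in C_c^\infty(\Omega)$ vanish within distance $t$ of $\partial\Omega$, equal one in $\Omega$ beyond distance $2t$, and satisfy $|\nabla^j\zeta|\lesssim t^{-j}$ for $j\le2$. The preceding estimates show that $y:=\zeta S_tz$ satisfies
\begin{equation}\label{y}
\norm{\nabla y-S_t\bm g}\lesssim\eps,\qquad\norm{z-y}\lesssim t,\qquad\norm{\nabla^2y}\lesssim t^{-1}.
\end{equation}
Let $y_h\in\Vc$ be the nodal interpolant of $y$, and set $w:=Q_hy_h$. Then $\norm{\nabla(y-y_h)}\lesssim h/t\le\eps$. Also $\norm{u-w}_h\lesssim t$, by \eqref{comm} and \eqref{y}. Since $t/h$ is bounded along the sequence,
\begin{equation}\label{orth}
|a_h(u,u-w)|\lesssim t\norm{\A u}_h\to0.
\end{equation}

\emph{Step 3: comparison of energies.}
The field $\bm p:=E_\ell\nabla y$ vanishes on every dyadic cube of side $\ell$ not contained in $\Omega$, because $\sqrt d\,\ell<t$. It satisfies $\norm{\bm p-\nabla y}\lesssim\ell/t\le\eps$. As $E_s\bm p=\bm p$, the estimates \eqref{av2}, \eqref{gap} and \eqref{y} give
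\[
\norm{E_s\bm g-\bm p}\le\norm{E_s(I-S_{t_0})\bm g}+\norm{S_{t_0}\bm g-\bm p}\lesssim\eps.
\]
Moreover $((\bm a-E_r\bm a)E_r\bm g,E_r\bm g)=0$, so \eqref{av3} gives $|((\bm a-E_r\bm a)\bm g,\bm g)|\lesssim\eps$. With constants $C\lesssim1$ we therefore have
\begin{align*}
\nA w^2&\le(\bm a\bm p,\bm p)+C\eps\\
&\le K(\bm a_{r,s}\bm p,\bm p)+C\eps&&\text{(by the choice of $N$)}\\
&\le K((E_r\bm a)\bm g,\bm g)+C\eps&&\text{(by \eqref{reuss})}\\
&\le K\nA u^2+C\eps.
\end{align*}
Together with \eqref{orth}, this yields
\[
\nA{(I-\Ph)u}^2\le\nA{u-K^{-1}w}^2\le(1-K^{-1})\nA u^2+C\eps.
\]
Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

For the lower bound we need meshes on which both means are realized. The Kuhn triangulation of $\mathbb R^d$ consists of the integer translates of the simplices $\{1\ge x_{\pi(1)}\ge\dots\ge x_{\pi(d)}\ge0\}$, where $\pi$ is a permutation. We call its image under an invertible linear map a \emph{lattice mesh}.

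\begin{lem}\label{lock}
Let $\bm e$ be a unit vector, let $\delta,\eps>0$, and let $\Xi$ be a compact subset of $\{\xi:\delta\,\xi\cdot\bm e\notin2\pi\mathbb Z\}$. There are a lattice mesh $\Lambda$, with elements of diameter at most $4\delta$, and a constant $C$ such that
\[
\norm{\hat{\bm q}}_\Xi\le\eps\norm{\bm q}+C\norm{D\bm q}.
\]
This holds both for $D=\dv$ and for $D=\curl$, and for every compactly supported field $\bm q$ that is piecewise polynomial of degree at most $k+2$ on $\Lambda$ and has $D\bm q\in L^2$.
\end{lem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{lem}\label{insert}
For every lattice mesh $\Lambda$ there are $\gamma$ and $C$, depending only on $\Lambda$ and $\Omega$, with the following property. If $x\in\Omega$, $0<s\le\ell$ and $\dist(x,\partial\Omega)\ge C\ell$, then some $\Th\in\mathfrak T_\gamma$ contains every element of $x+s\Lambda$ that meets the open ball $B(x,\ell)$.
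\end{lem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{lem}\label{lower}
For every $n$ we have $\sup_\gamma\rho_\gamma\ge1-1/K_n$.
\end{lem}
\begin{proof}
\emph{Step 1: choice of cubes.}
For $N$ divisible by $4$, take $\bm a,\bm p,s,Q$ for which the quotient in \eqref{defK} is at least $K_n-1/N$. Divide $Q$ into dyadic cubes of side $2^{N/2}s$, and discard those within distance $2^{3N/4}s$ of $\partial Q$. The discarded fraction tends to zero and both integrands lie in $[\alpha,\beta]$. Hence one of the remaining cubes has quotient at least $K_n-o(1)$.

We rename this cube $Q$ and write its side as $Rs$. Along the resulting sequence,
\[
R\to\infty,\qquad\dist(Q,\partial\Omega)/(Rs)\to\infty.
\]
After passing to a subsequence we may replace $\bm p$ by its limit. The quotients $\nA{\Ph u}/\nA u$ and $h\norm{\A u}_h/\nA u$ are invariant under translations and dilations. We compute them in coordinates in which $s=1$ and $Q=(0,R)^d$, and we put $r:=2^{-n}$. Fix a small $\eps>0$. As before, estimates hold sufficiently far along the sequence.

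\emph{Step 2: test fields.}
Choose $\Phi\in C_c^\infty((0,1)^d)$ such that $\norm{\nabla\Phi-\omega\bm p}_{(0,1)^d}\le\eps$ for some function $\omega$ with values $\pm1$. To do so, take a sawtooth function of $x\cdot\bm p$ with slopes $\pm1$ and very small amplitude, multiply it by a cutoff, and mollify. Set
\[
\varphi:=R^{1-d/2}\Phi(\cdot/R),\qquad X:=(\bm a\nabla\varphi,\nabla\varphi),\qquad
\bm g^*:=(E_r\bm a)^{-1}\bm a_{r,1}E_1\nabla\varphi.
\]
Then $\norm{\nabla^2\varphi}\to0$ and $X=\fint_Q\bm a\bm p\cdot\bm p+O(\eps)$. By \eqref{opt},
\begin{equation}\label{energy}
(\bm a\bm g^*,\bm g^*)=\fint_Q\bm a_{r,1}\bm p\cdot\bm p+O(\eps)\le X/K_n+O(\eps).
\end{equation}
Since $E_1(\bm g^*-\nabla\varphi)=0$, the estimates \eqref{av1} and \eqref{av2} give, for each fixed $L\ge1/\eps$,
\begin{equation}\label{lowpass}
\norm{S_L\bm g^*-\nabla\varphi}=O(\eps).
\end{equation}

\emph{Step 3: choice of meshes.}
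Suppose that all elements meeting $Q$ have diameter at most $4\delta$. The Poincar\'e constant of a convex set is at most its diameter. So, whatever the shape of these elements, every $t>0$ gives
\[
\norm{\bm g^*-\Pi_h\bm g^*}\le\norm{\bm g^*-S_t\bm g^*}+4\delta\norm{\nabla S_t\bm g^*}=O\big(\sqrt{t/r}+\delta/t\big).
\]
We take $t=\eps^2r$ and $\delta=\eps^3r$, so that
\begin{equation}\label{proj}
\norm{\bm g^*-\Pi_h\bm g^*}=O(\eps).
\end{equation}

Along a subsequence, the measures $(|\widehat{\bm a\nabla\varphi}|^2+|\widehat{\bm g^*}|^2)\,d\xi$ converge weakly-$*$ to a finite measure $\mu$. For each $\xi\ne0$, the unit vectors $\bm e$ with $\delta\,\xi\cdot\bm e\in2\pi\mathbb Z$ form a null set of the sphere. By Fubini's theorem there is $\bm e$ such that $\mu\{\xi\ne0:\delta\,\xi\cdot\bm e\in2\pi\mathbb Z\}=0$. We can thus choose $\Xi$ as in Lemma \ref{lock} with
\begin{equation}\label{mass}
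\mu\big(\mathbb R^d\setminus(\operatorname{int}\Xi\cup\{0\})\big)\le\eps^2.
\end{equation}
Let $\Lambda$ be given by Lemma \ref{lock}. Lemma \ref{insert} provides meshes $\Th$, all in one class $\mathfrak T_\gamma$, which coincide with $\Lambda$ on $B(0,4R)$ in the present coordinates. Neither $\Lambda$ nor $\gamma$ depends on $L$. Constants denoted by $C'$ may depend on $\Lambda$ and $\gamma$, but not on $L$ or on the index of the sequence.

\emph{Step 4: locking.}
Fix $L\ge1/\eps$. We claim that, for $\bm f=\bm a\nabla\varphi$ and for $\bm f=\bm g^*$,
\begin{equation}\label{claim}
((I-S_L)\bm f,\bm q)=O(\eps)\norm{\bm q}\qquad\forall\bm q\in\nabla\Vc\cup\bm Z_h.
\end{equation}
Let $\norm{\bm q}=1$. Take a continuous piecewise linear $\zeta$ on $\Lambda$ with $0\le\zeta\le1$ and $|\nabla\zeta|\le C'/R$, equal to one on $B(0,2R)$ and to zero outside $B(0,3R)$. Then $\norm{D(\zeta\bm q)}\le C'/R$, with $D=\curl$ if $\bm q\in\nabla\Vc$ and $D=\dv$ if $\bm q\in\bm Z_h$. Since $(I-S_L)\bm f$ is supported in $B(0,2R)$,
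\[
((I-S_L)\bm f,\bm q)=\int(1-\chi(L\xi))\,\hat{\bm f}\cdot\overline{\widehat{\zeta\bm q}}\,d\xi.
\]
The integral over $\Xi$ is $O(\eps)$ by Lemma \ref{lock}. By \eqref{av3} and the decay of $\chi$, there is $M$, independent of $\bm q$ and of the index, with $\norm{\widehat{\zeta\bm q}}_{\{|\xi|>M\}}\le\eps$. The remaining frequencies lie in the compact set $\Xi':=\{|\xi|\le M\}\setminus\operatorname{int}\Xi$. As $\chi(0)=1$, \eqref{mass} gives
\[
\limsup\int_{\Xi'}|1-\chi(L\xi)|^2|\hat{\bm f}|^2d\xi\le\int_{\Xi'}|1-\chi(L\xi)|^2d\mu\le4\eps^2.
\]
The Cauchy--Schwarz inequality now proves \eqref{claim}.

\emph{Step 5: a slowly converging error.}
Define $u\in U_h$ by
\[
a_h(u,w)=(S_L(\bm a\nabla\varphi),\nabla_ww)\qquad\forall w\in U_h.
\]
By \eqref{weak} and \eqref{av1}, $h\norm{\A u}_h\le C'/L$. Write $\Ph u=Q_hz$ with $z\in\Vc$. Then \eqref{claim} gives
\[
\nA{\Ph u}^2=(S_L(\bm a\nabla\varphi),\nabla z)\le\big(X^{1/2}+O(\eps)\big)\nA{\Ph u},
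\]
and so $\nA{\Ph u}^2\le X+O(\eps)$.

Every $\bm q\in\bm Z_h$ is orthogonal to $\nabla\varphi$. Hence, by \eqref{lowpass} and \eqref{claim},
\[
(\bm g^*,\bm q)=((I-S_L)\bm g^*,\bm q)+(S_L\bm g^*-\nabla\varphi,\bm q)=O(\eps)\norm{\bm q}.
\]
By Lemma \ref{basic} and \eqref{proj}, there is therefore $w\in U_h$ with $\norm{\nabla_ww-\bm g^*}=O(\eps)$. From \eqref{energy} and \eqref{lowpass} we get
\[
\nA w^2\le X/K_n+O(\eps),\qquad a_h(u,w)=(\bm a\nabla\varphi,S_L\bm g^*)+O(\eps)=X+O(\eps).
\]
Consequently
\[
\nA u^2\ge2K_na_h(u,w)-K_n^2\nA w^2\ge K_nX-O(\eps).
\]
Since $X\ge\alpha-O(\eps)$, we have found, for each $L\ge1/\eps$, a coefficient in $\mathscr C$, a mesh in $\mathfrak T_\gamma$ and a function $u$ with
\[
\frac{\nA{(I-\Ph)u}^2}{\nA u^2}\ge1-\frac1{K_n}-O(\eps),\qquad\frac{h\norm{\A u}_h}{\nA u}\le\frac{C'}L.
\]
We insert $u$ in \eqref{sm2}, let $L\to\infty$, and then let $m\to\infty$. This gives $\rho_\gamma\ge1-1/K_n-O(\eps)$, and $\eps$ is arbitrary.
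\end{proof}

Lemmas \ref{upper} and \ref{lower}, together with Theorem \ref{thmK}, prove our main result.

\begin{thm}\label{main}
Let $\mathscr C$ be any nonempty set of coefficients satisfying \eqref{ell}, and let $K$ be defined by \eqref{defK}. Under Assumption \ref{ass}, for either type of WG method and every degree $k$, Algorithm \ref{alg} satisfies
\[
\sup_\gamma\rho_\gamma=1-\frac1K\le\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^2.
\]
In particular, $\rho_\gamma=0$ for every $\gamma$ if and only if $\nu_N\to0$.
\end{thm}

\begin{rem}
The algorithm of \cite{LX} also allows a symmetrized inexact coarse solver, with contraction number $\tilde\rho<1$. Then $I-\Ph$ is replaced by an operator lying between $I-\Ph$ and $\tilde\rho I+(1-\tilde\rho)(I-\Ph)$ with respect to $a_h$. The contraction number then lies between $\rho$ and $\tilde\rho+(1-\tilde\rho)\rho$, where $\rho=\rho(\bm a,\Th,m)$. Our lower bounds therefore apply to that variant too.
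\end{rem}

The bound $\kappa^2$ also holds with an explicit rate in $m$.

\begin{thm}\label{rate}
Let $0<\theta<1/2$, or $0<\theta\le1$ if $\Omega$ is convex. Under Assumption \ref{ass},
\[
\rho(\bm a,\Th,m)^{1/2}\le\kappa+Cm^{-\theta/2}\qquad\forall\bm a\in\mathscr C,\ \Th\in\mathfrak T_\gamma,\ m\ge1.
\]
Here $C$ depends only on $\theta,\Omega,\alpha,\beta,\gamma,k$ and the constants of Assumption \ref{ass}.
\end{thm}
\begin{proof}
Let $\Delta$ be the Dirichlet Laplacian on $\Omega$. For the stated $\theta$, the regularity theory in \cite{JK,Gr} gives
\begin{equation}\label{reg}
\norm\psi_{H^{1+\theta}(\Omega)}\lesssim\norm{(-\Delta)^{(1+\theta)/2}\psi}.
\end{equation}
Let $u=\G^mv$ with $\nA v=1$. Write $u=u_0+w$, where $u_0\in Q_h\Vc$ and $\nabla_ww$ is $L^2$-orthogonal to $\nabla\Vc$. We may assume $w\ne0$. Let $z\in\Vc$ be associated with $w$ by Lemma \ref{known}. For any $\psi_h\in\Vc$,
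\[
(\nabla z,\nabla\psi)=(\nabla_w(Q_hz-w),\nabla\psi)+(\nabla_ww,\nabla(\psi-\psi_h)).
\]
We bound the first term by interpolating between \eqref{weak} and the Cauchy--Schwarz inequality. For the second we take the best approximation $\psi_h$. Both terms are then $\lesssim h^\theta\nA w\norm\psi_{H^{1+\theta}(\Omega)}$. By \eqref{reg},
\[
\norm{(-\Delta)^{(1-\theta)/2}z}\lesssim h^\theta\nA w.
\]
Put $t:=m^{1/2}h$, and split $z=z_0+z_1$ according to the eigenvalues of $-\Delta$ below and above $t^{-2}$. Then
\[
\norm{\nabla z_0}+t^{-1}\norm{z_1}\lesssim m^{-\theta/2}\nA w,\qquad\norm{\nabla z_1}\lesssim\nA w.
\]
Since $\norm{\A u}_h\lesssim t^{-1}$ by \eqref{sm1}, we obtain from \eqref{comm}
\[
|a_h(u,w)|\le\norm{\A u}_h\norm{w-Q_hz+Q_hz_1}_h+\nA{Q_hz_0}\lesssim m^{-\theta/2}\nA w.
\]
Thus $u$ is within $Cm^{-\theta/2}$ of its component $u'$ that is $a_h$-orthogonal to $w$.

We finish with Wielandt's inequality. For $c:=2\alpha\beta/(\alpha+\beta)$, the eigenvalues of $I-c\bm a^{-1}$ lie in $[-\kappa,\kappa]$. Hence
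\[
|a_h(u_0,w)|=|((\bm a-cI)\nabla_wu_0,\nabla_ww)|\le\kappa\nA{u_0}\nA w.
\]
Now $u'$ is also the component of $u_0$ orthogonal to $w$. Its distance from $\mathbb Ru_0$ is therefore at most $\kappa\nA{u'}\le\kappa$. It follows that $\nA{(I-\Ph)u}\le\kappa+Cm^{-\theta/2}$.
\end{proof}

\section{Examples}\label{secEx}
We call a function \emph{piecewise continuous} if it is uniformly continuous on each member of a finite partition into Lipschitz subdomains.

Our first example is a single piecewise continuous tensor. Among the subcubes of side $s$ of a cube $Q\subset\Omega$ of side $2^Ns$, a fraction at most $C2^{-N}$ meets an interface. On the others the oscillation of $\bm a$ tends to zero uniformly as $N\to\infty$. Hence $\nu_N\to0$, and $\rho_\gamma=0$ for every $\gamma$. No $H^{1+\theta}$ estimate for \eqref{model} is needed.

Our second example is a periodic medium with an arbitrary period.

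\begin{thm}\label{periodic}
Let $\bm b$ be $\mathbb Z^d$-periodic, piecewise continuous on the unit cell, and satisfy \eqref{ell}. Denote the mean over the cell by $\langle\cdot\rangle$. For $\mathscr C=\{\bm b(\cdot/\eps)|_\Omega:\eps>0\}$ we have
\[
K=\lambda_{\max}\big(\langle\bm b\rangle\langle\bm b^{-1}\rangle\big).
\]
\end{thm}
\begin{proof}
Taking $\eps=s$ in \eqref{defK} gives $\bm a_{2^{-n}s,s}=\langle(E_{2^{-n}}\bm b)^{-1}\rangle^{-1}$ on $Q$. This tends to $\langle\bm b^{-1}\rangle^{-1}$ as $n\to\infty$, so $K$ is at least the stated value.

Conversely, fix $n$ and take almost extremal $\eps,\bm p,s,Q$ in \eqref{defK} as $N\to\infty$. Along a subsequence, $2^Ns/\eps$ either stays bounded or tends to infinity. In the first case, the argument of the first example and \eqref{var} show that the quotient tends to $1$, which does not exceed the stated value. In the second case, \eqref{min} gives
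\[
\fint_Q\bm a_{2^{-n}s,s}\bm p\cdot\bm p\ge\min\Big\{\fint_Q\bm a\bm g\cdot\bm g:\fint_Q\bm g=\bm p\Big\}=\Big(\fint_Q\bm a^{-1}\Big)^{-1}\bm p\cdot\bm p.
\]
The means of $\bm a$ and $\bm a^{-1}$ over $Q$ tend to $\langle\bm b\rangle$ and $\langle\bm b^{-1}\rangle$, and the upper bound follows.
\end{proof}

For a scalar medium with values $\alpha$ and $\beta$ in proportions $\vartheta$ and $1-\vartheta$, this gives
\[
K=1+\vartheta(1-\vartheta)\frac{(\beta-\alpha)^2}{\alpha\beta}.
\]
The choice $\vartheta=1/2$ shows that the bound $\kappa^2$ in Theorem \ref{main} is sharp for $d=2,3$ and every $k$.

Our third example shows that a positive limit requires neither thin elements nor a family of coefficients. Let $\Omega=(0,1)^2$. Let $\mathcal T_j$ be obtained by cutting the dyadic squares of side $2^{-j}$ along their diagonals of slope one. Let $\omega_j$ equal $1$ on the lower triangles and $-1$ on the upper ones. With $\bar a:=(\alpha+\beta)/2$, define the scalar coefficient
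\begin{equation}\label{example}
a:=\bar a(1+\kappa\omega_{3i})\quad\text{on }Q_i:=(4^{-i},2\cdot4^{-i})^2,\ i\ge1,\qquad a:=\alpha\quad\text{elsewhere}.
\end{equation}
It takes only the values $\alpha$ and $\beta$, and its interfaces have finite total length.

\begin{thm}\label{uniform}
Let $\bm a=aI$ with $a$ given by \eqref{example}. Under Assumption \ref{ass}, for either type, every $k$ and every $m$,
\[
\liminf_{i\to\infty}\rho(\bm a,\mathcal T_{3i},m)\ge1-\sqrt{1-\kappa^2}.
\]
For Type 1 with $k=0$ we have $\lim_{m\to\infty}\sup_j\rho(\bm a,\mathcal T_j,m)=\kappa^2$.
\end{thm}
\begin{proof}
Let $\Th=\mathcal T_{3i}$ and $\omega=\omega_{3i}$. All limits refer to $i\to\infty$. Take $\Phi\in C_c^\infty((0,1)^2)$ with $\norm{\nabla\Phi}=1$, and set $\varphi(x):=\Phi(4^ix-(1,1))$. Then $\varphi$ is supported in $Q_i$, and
\[
\norm{\nabla\varphi}=1,\qquad h\norm{\nabla^2\varphi}\to0,\qquad(\omega\nabla\varphi,\nabla\varphi)\to0.
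\]
Let $z$ be continuous and piecewise linear, with arbitrary boundary values. On two triangles sharing a horizontal edge, $\partial_1z$ is constant and $\omega$ has mean zero. The same holds for $\partial_2z$ and vertical edges. The Poincar\'e inequality on these pairs gives
\begin{equation}\label{pairs}
|(\omega\partial_j\varphi,\partial_lz)_\Omega|\lesssim h\norm{\nabla^2\varphi}\norm{\nabla z}_\Omega,\qquad j,l\in\{1,2\}.
\end{equation}

Define $u$ by $a_h(u,w)=\bar a(\nabla\varphi,\nabla_ww)$ for all $w\in U_h$. Then $h\norm{\A u}_h\to0$ by \eqref{weak}. Writing $\Ph u=Q_hz$, we obtain from \eqref{pairs}
\[
\nA{\Ph u}^2=(a\nabla\varphi,\nabla z)+o(1)\norm{\nabla z}.
\]
Hence $\limsup\nA{\Ph u}^2\le\bar a$. Suppose that we can find $w\in U_h$ with
\begin{equation}\label{wanted}
a_h(u,w)\to\bar a,\qquad\limsup\nA w^2\le c\bar a.
\end{equation}
Then $\liminf\nA u^2\ge\bar a/c$, and \eqref{sm2} gives $\liminf\rho(\bm a,\mathcal T_{3i},m)\ge1-c$.

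For $k=0$, the space $\bm Z_h$ consists of the rotated gradients of continuous piecewise linear functions. Let $\bm g^*:=(1-\kappa\omega)\nabla\varphi$. Then $\norm{\bm g^*-\Pi_h\bm g^*}\to0$, and the projection of $\bm g^*$ onto $\bm Z_h$ tends to zero by \eqref{pairs}. Lemma \ref{basic} provides $w$ with $\norm{\nabla_ww-\bm g^*}\to0$. Since $a\bm g^*=\bar a(1-\kappa^2)\nabla\varphi$, \eqref{wanted} holds with $c=1-\kappa^2$. Together with Theorem \ref{main}, this proves the second assertion.

For general $k$, let $b$ be the $\mathbb Z^2$-periodic function with $a(x)=b(8^ix)$ on $Q_i$. Let $\eta_1,\eta_2$ be its periodic correctors and $\bm b^*$ its homogenized tensor. By the duality formula of Keller and Dykhne \cite[Section 1.5]{JKO}, the homogenized tensor of $\alpha\beta/b$ is $\alpha\beta\,\bm b^*/\det\bm b^*$. But $\alpha\beta/b(x)=b(-x)$, whose homogenized tensor is $\bm b^*$. Hence $\det\bm b^*=\alpha\beta$, and
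\[
\lambda_{\min}(\bm b^*)\le\sqrt{\alpha\beta}=\bar a\sqrt{1-\kappa^2}.
\]
Set $\psi:=\varphi+8^{-i}\sum_l\eta_l(8^i\cdot)\partial_l\varphi$ and $w:=Q_h\psi$. Averaging over the periods gives
\[
(\nabla\varphi,\nabla\psi)\to1,\qquad(a\nabla\psi,\nabla\psi)\to(\bm b^*\nabla\Phi,\nabla\Phi).
\]
By \eqref{comm}, $a_h(u,w)=\bar a(\Pi_h\nabla\varphi,\nabla\psi)\to\bar a$. Also $\nA w^2\le(a\nabla\psi,\nabla\psi)$, because $a$ is constant on each element in $Q_i$. Thus \eqref{wanted} holds with $c\bar a=(\bm b^*\nabla\Phi,\nabla\Phi)$. The infimum of this quantity over $\Phi$ is $\lambda_{\min}(\bm b^*)$, which proves the first assertion.
\end{proof}

For $\beta/\alpha=100$, no fixed number of smoothing steps brings the contraction number below $81/101$ on all the meshes $\mathcal T_j$, whatever the degree. For $k=0$ the exact limit is $(99/101)^2\approx0.96$.

\appendix
\section{Appendix: Proof of Lemma \ref{lock}}\label{appA}
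After a rotation and a dilation we may assume $\delta=1$ and $\bm e=\bm e_d$. Write $x=(x',x_d)$. Let $\widehat\Lambda$ be the image of the Kuhn triangulation under $x\mapsto(x',x_1+\dots+x_d)$. It is $\mathbb Z^d$-periodic, and none of its edges is parallel to the hyperplane $x_d=0$. For $0<\tau\le1$ put
\[
J_\tau x:=(\tau x',x_d),\qquad\Lambda_\tau:=J_\tau\widehat\Lambda,\qquad Y_\tau:=J_\tau(0,1)^d.
\]
The elements of $\Lambda_\tau$ have diameter less than $4$. A \emph{$\xi$-wave} is a complex field $\bm q$, piecewise polynomial of degree at most $k+2$ on $\Lambda_\tau$, with $\bm q(x+z)=e^{i\xi\cdot z}\bm q(x)$ for all $z\in J_\tau\mathbb Z^d$.

\begin{lem}\label{wave}
For every $\eps'>0$ there is $\tau\in(0,1]$ such that
\[
\Big|\fint_{Y_\tau}\bm q\,e^{-i\xi\cdot x}\Big|^2\le\eps'\fint_{Y_\tau}|\bm q|^2+\frac1\tau\fint_{Y_\tau}|D\bm q|^2
\]
for $D\in\{\dv,\curl\}$, all $\xi\in\Xi$, and all $\xi$-waves with $D\bm q\in L^2_{\rm loc}$.
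\end{lem}
\begin{proof}
Suppose not. Then, for one choice of $D$, there are $\tau\to0$, $\xi^\tau\to\xi\in\Xi$ and $\xi^\tau$-waves $\bm q^\tau$ with
\[
\fint_{Y_\tau}|\bm q^\tau|^2=1,\qquad\fint_{Y_\tau}|D\bm q^\tau|^2\le\tau,\qquad
\bm c^\tau:=\fint_{Y_\tau}\bm q^\tau e^{-i\xi^\tau\cdot x}\to\bm c\ne0.
\]
The field $\bm q^\tau e^{-i\xi^\tau\cdot x}$ is periodic, so its image under $D$ has mean zero. Passing to the limit gives
\begin{equation}\label{symbol}
\xi\cdot\bm c=0\ \text{ if }D=\dv,\qquad\bm c\in\mathbb C\xi\ \text{ if }D=\curl.
\end{equation}

The fields $\bm q^\tau\circ J_\tau$ are bounded piecewise polynomials on the fixed mesh $\widehat\Lambda$. A subsequence converges on each element to a piecewise polynomial field $\bm v$. This field is $1$-periodic in $x'$ and satisfies $\bm v(x+\bm e_d)=e^{i\xi_d}\bm v(x)$. Let
\[
\bm B(t):=\int_{(0,1)^{d-1}}\bm v(x',t)\,dx',\qquad\text{so that}\quad\bm c=\int_0^1\bm B(t)e^{-i\xi_dt}\,dt.
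\]
If a component $B_j$ is locally a polynomial, then it is a polynomial on $\mathbb R$. It must then vanish, since $B_j(t+1)=e^{i\xi_d}B_j(t)$ and $e^{i\xi_d}\ne1$. In that case $c_j=0$.

Let $D=\curl$. For $j<d$, multiply $(\partial_jq_d^\tau-\partial_dq_j^\tau)\circ J_\tau$ by $\tau$ and pass to the limit in distributions. This gives $\partial_jv_d=0$, so $v_d=B_d(x_d)$. Every hyperplane $x_d=t_0$ meets the interior of an element, and hence $B_d$ is a polynomial near $t_0$. Thus $c_d=0$. As $\xi_d\ne0$, \eqref{symbol} forces $\bm c=0$, a contradiction.

Let $D=\dv$. The same passage to the limit gives $\sum_{j<d}\partial_jv_j=0$. If $d=2$, then $v_1=B_1(x_2)$, and $c_1=0$ as before. If $d=3$, integration over one period in $x_2$ shows that
\begin{equation}\label{flux}
B_1(t)=\int_0^1v_1(x_1,x_2,t)\,dx_2\qquad\text{for almost every }(x_1,t).
\end{equation}
Fix $t_0$. The edges of $\widehat\Lambda$ meet the plane $x_3=t_0$ in a countable set. So we can choose $x_1^0$ such that the line $\{(x_1^0,x_2,t_0):x_2\in\mathbb R\}$ meets no edge. This line crosses faces transversally, at interior points. For $(x_1,t)$ near $(x_1^0,t_0)$, the parallel line crosses the same faces, at points depending affinely on $(x_1,t)$. The integral over one period in \eqref{flux} is therefore a polynomial in $(x_1,t)$ near $(x_1^0,t_0)$. Thus $B_1$ is locally a polynomial and $c_1=0$. Exchanging the roles of $x_1$ and $x_2$ gives $c_2=0$. In both dimensions, \eqref{symbol} and $\xi_d\ne0$ again force $\bm c=0$.
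\end{proof}

We now prove Lemma \ref{lock}. Cover $\Xi$ by $N_0$ translates of $(0,2\pi)^d$. Take $\tau$ from Lemma \ref{wave} with $\eps'=\eps^2/N_0$, and let $\Lambda:=\Lambda_\tau$. For $\bm q$ as in Lemma \ref{lock}, the Floquet transform
\[
\bm q_\xi(x):=\sum_{z\in J_\tau\mathbb Z^d}\bm q(x+z)e^{-i\xi\cdot z}
\]
is a $\xi$-wave. It satisfies $D\bm q_\xi=(D\bm q)_\xi$ and
\[
\int_{Y_\tau}\bm q_\xi e^{-i\xi\cdot x}=(2\pi)^{d/2}\hat{\bm q}(\xi).
\]
Let $Y^*$ be any translate of $J_\tau^{-1}(0,2\pi)^d$. Then $|Y_\tau||Y^*|=(2\pi)^d$, and Parseval's identity gives $\int_{Y^*}\norm{\bm q_\xi}_{Y_\tau}^2d\xi=|Y^*|\norm{\bm q}^2$. The same identity holds for $D\bm q$. Integrating the inequality of Lemma \ref{wave} over $\Xi\cap Y^*$ yields
\[
\norm{\hat{\bm q}}_{\Xi\cap Y^*}^2\le\eps'\norm{\bm q}^2+\tau^{-1}\norm{D\bm q}^2.
\]
Since $\tau\le1$, the set $\Xi$ is covered by $N_0$ such translates. Summing over them proves Lemma \ref{lock}.

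\section{Appendix: Proof of Lemma \ref{insert}}\label{appB}
All constants in this appendix depend only on $\Lambda$ and $\Omega$.

Consider a simplex with ordered vertices. Its \emph{edgewise subdivision} of order $j$ is the affine image of the Kuhn triangulation of $\{j\ge x_1\ge\dots\ge x_d\ge0\}$. It induces on each face the edgewise subdivision of that face \cite{EG}. Hence, once the vertices of a triangulation are numbered, subdividing all its elements with the same $j$ gives a conforming triangulation. The new quasi-uniformity constant is bounded in terms of the old one, independently of $j$.

Let $\Lambda$ be the image of the Kuhn triangulation under the linear map $B$. The simplex
\[
\widehat T:=\{d+1\ge x_1\ge\dots\ge x_d\ge0\}-(d,d-1,\dots,1)
\]
contains the origin in its interior. Let $j\ge1$ be the least integer for which $T_0:=x+jsB\widehat T$ contains $B(x,\ell)$. Since $s\le\ell$, the length $js$ is comparable to $\ell$. The restriction of $x+s\Lambda$ to $T_0$ is an edgewise subdivision of $T_0$ of order $j(d+1)$.

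It suffices to find a triangulation of $\Omega$, with bounded quasi-uniformity constant, that has $T_0$ as an element. We then number its vertices consistently with the order on $T_0$ and subdivide with order $j(d+1)$.

Start with an edgewise subdivision of a fixed triangulation of $\Omega$, with mesh size comparable to $C_1\ell$. Let $T$ be an element containing $x$. If the constant $C$ of the lemma is large compared with $C_1$, no vertex of $T$ lies on $\partial\Omega$. Move the vertices of $T$ so as to dilate it about its barycenter by a fixed factor slightly larger than one. This preserves the validity of the triangulation and a bound on its quasi-uniformity constant. Afterwards, $\dist(x,\partial T)$ is at least a fixed multiple of $C_1\ell$. We fix $C_1$ so large that $T$ contains the $\ell$-neighborhood of $T_0$.

There is a triangulation of $T$ which has $T_0$ as an element and uses only the vertices of $T$ and $T_0$. To obtain it, lift the vertices of $T_0$ to height $0$ and those of $T$ to height $1$ in $\mathbb R^{d+1}$. Projecting the lower faces of their convex hull gives a polytopal subdivision of $T$ with $T_0$ as a cell. Every polytopal subdivision can be refined to a triangulation without new vertices \cite{DRS}. The faces of $T$ are not subdivided, so the result fits the rest of the mesh.

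Such a triangulation remains valid, with bounded quasi-uniformity constant, under small perturbations of its vertices. After translation by $-x$ and dilation by $1/\ell$, the pairs $(T,T_0)$ lie in a compact set of pairs with $T_0\subset\operatorname{int}T$. A finite covering of this set bounds the quasi-uniformity constant uniformly. This proves Lemma \ref{insert}.

\end{document}
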